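# The limits of conditional selection under false discovery control in sparse high-dimensional multivariate regression models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conditioning a response on the other responses lowers its error standard deviation from $\sigma$ to $\tau$, but it can also create spurious effects. We determine how much of the gain survives when the false discovery proportion must be controlled for every coefficient matrix. The design is Gaussian, with $n$ observations and $p$ covariates, of which $k$ are relevant. When each relevant covariate affects one response, the critical effect size is $n^{-1/2}\max\{\tau\sqrt{2\ln p},\,\sigma k^{-1/4}\}$. It is attained in polynomial time by a procedure whose error guarantee holds in finite samples for arbitrary response distributions. Valid selection is therefore possible even when the mean of every marginal $z$-score tends to zero. For general effect patterns under strong error factors, we find the exact optimal power. It has infinitely many phase transitions, at marginal signal levels $k^{-1/4},k^{-1/8},k^{-1/12},\dots$, and the critical exponent can depend on the nominal false discovery level.

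**Keywords** Conditional models · False discovery proportion · Moment problem · Multivariate regression · Phase transition · Sequential procedure

## 1 Introduction

This article concerns the model

$$Y=X\mathcal B+E. \tag{1}$$

Here $n$ independent subjects are measured on $q$ responses and $p$ covariates, and the $p\times q$ matrix $\mathcal B=(\beta_{ij})$ is sparse. The rows of $E$ are $N_q(0,\Sigma)$. We take the rows of $X$ to be $N_p(0,I)$ and independent of $E$. With $\Omega=\Sigma^{-1}$, the $j$th error has marginal variance $\sigma_j^2=\Sigma_{jj}$. Its variance given the other errors is $\tau_j^2=1/\Omega_{jj}$.

In applications such as eQTL mapping, shared sources of variation can make $\tau_j$ much smaller than $\sigma_j$. Chen and Jiang (2020) exploit this in their two-stage sequential conditional selection (TSCS) procedure, which selects first in the marginal models and then in the conditional ones. They prove that both stages are selection consistent under the same condition on signal strength, and they leave open a proof that the second stage is more efficient.

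Their simulations also show that conditioning can have a cost. In one setting of their Table 3, the false discovery rate rises from 0.056 to 0.121. There is a simple mechanism for such an increase. Let $\xi_j$ be the coefficient of the regression of the $j$th error on the others. The adjusted response is

$$y_j-(Y_{j^-}-X\hat{\mathcal B}_{j^-})\xi_j=X\beta_j-X(\mathcal B_{j^-}-\hat{\mathcal B}_{j^-})\xi_j+\epsilon_j,\qquad \epsilon_j\sim N(0,\tau_j^2I),$$

where $j^-$ indicates deletion of column $j$. An effect missed in one response thus reappears in another. Geneticists know this as collider bias (Aschard et al. 2015).

We ask how much conditioning can gain when such errors must be controlled. Let $\mathcal S$ be the set of nonzero entries of $\mathcal B$. For a selected set $R$ of entries, the positive discovery rate and the false discovery proportion are

$$\mathrm{PDR}=\frac{|R\cap\mathcal S|}{|\mathcal S|},\qquad \mathrm{FDP}=\frac{|R\setminus\mathcal S|}{\max(|R|,1)}.$$

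Fix $\gamma,\alpha\in(0,1)$. We call a procedure *valid* if

$$P(\mathrm{FDP}>\gamma)\le\alpha\quad\text{for all }\mathcal B\text{ and }\Sigma. \tag{2}$$

Validity implies $E(\mathrm{FDP})\le\gamma+\alpha$ and is implied by $E(\mathrm{FDP})\le\gamma\alpha$.

Earlier work falls into two groups. The first uses error correlation to gain power. Besides TSCS, it includes the penalized methods of Rothman et al. (2010), Wang (2015) and Perrot-Dockès et al. (2018). Hall and Jin (2010) and Jin et al. (2014) obtained sharp gains from dependence in related detection and selection problems. The guarantees in this group require structural conditions on the signal and do not give (2).

The second group controls false discoveries for every signal. It includes the procedure of Benjamini and Yekutieli (2001), knockoffs (Candès et al. 2018) and conditional calibration (Fithian and Lei 2022). For one response, Ahn et al. (2022) seek the largest power compatible with finite-sample control, and they propose conjecturally optimal procedures. The three methods just listed select each null entry with probability bounded away from one. Proposition 1 shows that any such method needs $|\beta_{ij}|\gtrsim\sigma_j/\sqrt n$ to reach full power, however small $\tau_j$ is.

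We show that this last barrier can be passed, and we locate the true one. There are three contributions.

1. We construct a bound on false discoveries that holds in finite samples, under arbitrary dependence, and remains informative when no single effect can be tested (Theorem 1).
2. For sparse rows we find the signal threshold for valid selection (Theorem 2). Suppose each of $k$ covariates affects one response, with a common effect size and common $\sigma_j=\sigma$, $\tau_j=\tau$. The threshold is then
$$\frac1{\sqrt n}\max\left\{\tau\sqrt{2\ln p},\ \frac{\sigma}{k^{1/4}}\right\}, \tag{3}$$
with an exact constant in the first term and an exact order in the second. Selection in the marginal models needs $\sigma\sqrt{2\ln p/n}$.
3. For general rows under strong error factors, we find the largest PDR of a valid procedure (Theorem 3). It solves a moment problem whose order increases in steps with the signal strength.

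Several ingredients are borrowed. Sequential selection follows Luo and Chen (2014) and Chen and Jiang (2020). Selecting on one subsample and testing on another follows Wasserman and Roeder (2009). Checking an estimate through a quadratic functional is the method of Robins and van der Vaart (2006). The closest antecedent of our fourth root is Brennan et al. (2020), who found that rate for estimating the fraction of nonzero means among independent normal observations. We also use moment duality (Kemperman 1968) and lower bounds by moment matching (Cai and Low 2011; Wu and Yang 2020).

Section 2 describes the procedure, Section 3 states the results, and Section 4 solves an example. The proofs are in the Appendix.

## 2 The certified conditional selection procedure

We begin with notation. The columns of $X$ and $Y$ are $x_i$ and $y_j$, and the same letters denote the corresponding variables for one subject. The matrix $X(T)$ consists of the columns indexed by $T$. The $i$th row of $\mathcal B$ is $b_i^\top$. We put $S=\{i:b_i\ne0\}$ and $k=|S|$. For an array, $\|\cdot\|_0$ counts the nonzero entries and $\|\cdot\|_1$ sums the absolute entries. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

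The idea of the procedure is as follows. Conditional models give precise estimates $\tilde\beta_{ij}$ that may be spurious. The products $x_iy_j$ give noisy estimates that are unbiased. The sum

$$\sum_{(i,j)\in R}(1-\beta_{ij}/\tilde\beta_{ij})^2$$

is at least the number of false discoveries, and it is small when the conditional estimates are right. It can be estimated from the products even when none of its terms can.

Fix $f\in(0,1)$. The first $n_1=\lfloor(1-f)n\rfloor$ subjects are used for selection and the rest for certification.

*The selection step.* For a covariate $i\notin T$ and a set $J$ of responses, define

$$\Lambda(i,J\mid T)=\mathrm{RSS}\{x_i\mid X(T),Y(J^c)\}-\mathrm{RSS}\{x_i\mid X(T),Y\},$$

where RSS is the residual sum of squares. This measures the association of $x_i$ with $Y(J)$ given the other responses. Let $s$ be a fixed integer and put $\lambda=(\ln n\,\ln p)^{1/2}$.

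**Algorithm S**

- **Initial step:** Set $T=\emptyset$.
- **Selection step:** Maximize $\Lambda(i,J\mid T)$ over $i\notin T$ and $1\le|J|\le s$. If the maximum exceeds $2\ln p+\lambda$, add the maximizing $i$ to $T$ and repeat.
- **Final step:** Regress $Y$ on $X(T)$. Let $\hat b_i$ be the fitted rows and $\hat\Omega$ the inverse residual covariance matrix. For $i\in T$, output
$$\tilde b_i=\arg\min_{\|b\|_0\le s}\ \{n_1(b-\hat b_i)^\top\hat\Omega(b-\hat b_i)+\lambda\|b\|_0\}.$$

If a required inverse does not exist, all rows are set to zero.

*The certification step.* We describe this step for general polynomials, as needed in Theorem 3. Its inputs may depend on the selection sample in any way. They are an even integer $D\ge2$, a set $I$ of $r\ge1$ covariates, and three objects for each $i\in I$:

- inclusion probabilities $\phi_i\in[0,1]^q$;
- a matrix $A_i$ with $q$ columns;
- a nonnegative polynomial $F_i$ of degree at most $D$.

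These must satisfy, for a known $K$,

$$F_i(A_i\theta)\ge\sum_j\phi_{ij}1\{\theta_j=0\}\quad\text{for all }\theta\in\mathbb R^q, \tag{4}$$

$$\|\nabla^hF_i(t)\|_1\le K\{1+F_i(t)\}^{1-h/D}\quad\text{for all }t\text{ and }1\le h\le D. \tag{5}$$

Let $\tilde F_i$ be the polar form of $F_i$. This is the symmetric function of $D$ arguments, affine in each, with $\tilde F_i(t,\dots,t)=F_i(t)$.

Let $\hat s_j$ be the root mean square of $y_j$ in the selection sample. For each remaining subject, clip $x_i$ at $\pm\ln n$ and $y_j$ at $\pm\hat s_j\ln n$. Let $u_{ij}$ be the product of the clipped values, and put $v_i=A_iu_i$. Let $M$ be the largest possible value of $\max_i\|v_i\|$. Stack the $v_i$ into a vector $v$, with coordinates indexed by $l$.

**Algorithm C**

- **Step 1:** Divide the certification sample into $D$ blocks of $m$ pairs of subjects, with $m$ as large as possible. In block $h$, let $\bar v^h$ be the mean of $v$. Let $\hat\Gamma^h$ be the mean of $(v-v')(v-v')^\top/2$ over its pairs.
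- **Step 2:** Compute
$$\hat\Psi=\frac1r\sum_{i\in I}\tilde F_i(\bar v_i^1,\dots,\bar v_i^D),\qquad W=\frac1{r^2}\sum_{l,l'}\prod_{h=1}^D\hat\Gamma^h_{ll'},$$
$$\hat g=\max\Big\{(2W)^{1/D},\frac{48DM^2}{\alpha m}\Big\},\qquad \eta=K\Big[\frac3\alpha\Big\{\Big(1+\frac{\hat g}{2m}\Big)^D-1\Big\}\Big]^{1/2}.$$
If $\eta\ge1$, output $\emptyset$. Otherwise put
$$U=r\Big(\frac{1+\hat\Psi}{1-\eta}-1\Big)+\Big\{\frac3\alpha\sum_{i,j}\phi_{ij}(1-\phi_{ij})\Big\}^{1/2}.$$
- **Step 3:** Form $R$ by including each $(i,j)$ independently with probability $\phi_{ij}$. Output $R$ if $U\le\gamma|R|$, and $\emptyset$ otherwise.

The certified conditional selection (CCS) procedure joins the two algorithms.

**CCS algorithm**

- **Stage I:** Run Algorithm S and let $I=\{i:\tilde b_i\ne0\}$. If $I$ is empty, output $\emptyset$.
- **Stage II:** Run Algorithm C with $D=2$, $K=2s$ and
$$\phi_{ij}=1\{\tilde\beta_{ij}\ne0\},\qquad A_i\theta=(\theta_j/\tilde\beta_{ij})_{j:\tilde\beta_{ij}\ne0},\qquad F_i(t)=\sum_j(1-t_j)^2 .$$

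Two remarks close this section. (i) For fixed $s$, CCS runs in polynomial time and needs no knowledge of $k$, $\Sigma$ or the effect sizes. (ii) The numerical constants in Algorithm C come from Chebyshev's inequality. They suffice for the limits below, but they will be conservative in small problems.

## 3 Theoretical properties of CCS and the limits of valid selection

The error guarantee does not require model (1). In general, call $(i,j)$ null if $y_j$ is independent of $x_i$ given the other covariates. Under (1) this means $\beta_{ij}=0$.

**Theorem 1** *Let the subjects be independent and identically distributed, with $N_p(0,I)$ covariates and an arbitrary conditional distribution of the responses. For all $p,q,m\ge1$ and all inputs satisfying (4) and (5), the output of Algorithm C satisfies $P(\mathrm{FDP}>\gamma)\le\alpha$. In particular, CCS is valid.*

The proof covers any other known covariate distribution if each clipped $x_i$ is centred at its conditional mean given the other covariates.

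We next study power under (1), with $n\to\infty$. Let $a_{\min}$ and $a_{\max}$ be the extremes of $\sqrt n|\beta_{ij}|/\sigma_j$ over $\mathcal S$. In the following conditions, $c$ and $\delta$ are fixed positive numbers.

- **A1** $k\to\infty$, $\ln n=o(\ln p)$, $(k+q)^2+k\ln p=o(n)$, and $\|b_i\|_0\le s$ for all $i$.
- **A2** $v^\top\Omega v\ge c\max_jv_j^2/\tau_j^2$ whenever $\|v\|_0\le2s$. Also $\sigma_j^2\ge c\,\mathrm{Var}(y_j)$ for all $j$.
- **A3** $n_1b_i^\top\Omega b_i\ge(2+\delta)\ln p$ for $i\in S$, and $n\beta_{ij}^2\ge c\tau_j^2\ln p$ for $(i,j)\in\mathcal S$.
- **A4** $k^{1/4}a_{\min}\to\infty$.

The requirement $(k+q)^2+k\ln p=o(n)$ follows from the growth conditions of Chen and Jiang (2020). Condition A2 places no lower bound on $\tau_j/\sigma_j$. For example, its first part holds with $c=1/2$ for $\Sigma=\sigma_0^2\mathbf 1\mathbf 1^\top+\tau_0^2I$, whenever $q\ge4s$. When $s=1$, A3 reduces to $|\beta_{ij}|\ge\tau_j\{(2+\delta)\ln p/n_1\}^{1/2}$.

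Call a procedure *powerless* if $\limsup P(\mathrm{PDR}>\varepsilon)\le2\alpha$ for every $\varepsilon>0$. A bound of order $\alpha$ is the strongest possible, since selecting everything with probability $\alpha$ is valid.

**Theorem 2** *Assume A1.*

*(i) Under A2–A4, CCS outputs exactly $\mathcal S$ with probability tending to one.*

*(ii) If $k^{1/4}a_{\max}\to0$ and $\gamma<1/(s+1)$, then every valid procedure is powerless, whatever $\Sigma$ is.*

*(iii) If $\max_inb_i^\top\Omega b_i\le(2-\delta)\ln p$ and the rows of $\mathcal B$ are permuted uniformly at random, then every valid procedure is powerless.*

Since $f$ can be arbitrarily small, Theorem 2 gives (3). Part (iii) follows a standard argument. Part (ii) holds at each individual sequence $(\mathcal B,\Sigma)$, even if $\Sigma$ and $S$ are known. It uses validity only within the Gaussian linear model, so the model-free guarantee of CCS costs nothing further in (3).

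The idea of (ii) is to move each row, along a direction of large noise, until one of its nonzero entries vanishes. Occasional moves in the opposite direction preserve the mean. Only second moments can then reveal the change, and they do so only when $ka_{\max}^4$ is not small.

We now turn to rows that need not be sparse. Conditioning may then fail to determine a row, and higher moments become relevant. Let $d\ge0$ be an integer and $a=a_n\in(0,1]$.

- **B1** The dimension $q$ is fixed and $\Sigma=\Sigma_0+\Sigma_1$. Here $\Sigma_0\ne0$ is fixed and positive semidefinite with range $V$, while $\Sigma_1$ is positive definite with $\|\Sigma_1\|\ln p=o(a^2)$.
- **B2** The set $S$ is a uniformly random set of $k$ covariates, and $b_i=at_i/\sqrt n$ for $i\in S$. The $t_i$ are independent draws from a fixed law $G$ of bounded support with $G(V)=0$. Moreover $k\to\infty$, $k\ln p=o(n)$ and $a\sqrt n/\ln^2n\to\infty$.

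Let $\Pi$ be the orthogonal projection onto $V^\perp$. Write $w=\Pi t$, and let $G_w$ be the conditional law of $t$ on the fibre $w+V$.

- **B3** For almost every $w$, one of the following holds: $G_w$ has at most $d$ support points, or no nonzero nonnegative polynomial of degree at most $2d$ on $w+V$ vanishes on the support of $G_w$.

Condition B1 describes errors dominated by common factors. Conditioning then reveals $w$, but says little about the position of $t$ in its fibre. Condition B3 holds for every $G$ when there is one factor, because a nonzero nonnegative polynomial of degree at most $2d$ on a line has at most $d$ zeros. With several factors, it holds if each $G_w$ is a point mass or has an absolutely continuous component.

Let $\mathcal G_d$ consist of the laws $G'$ of bounded support that share with $G$ the distribution of $w$ and all conditional moments of $t$ given $w$ up to order $2d+1$. Put

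$$\kappa_j(w)=G_w(t_j\ne0),\qquad \nu_j(w)=G'_w(t_j=0),$$

and define

$$\pi_d(\gamma)=\frac1{E_G\|t\|_0}\ \inf_{G'\in\mathcal G_d}\ \inf_{\mu\ge0}\ E\sum_{j=1}^q\big[\kappa_j(w)-\mu\{\nu_j(w)-\gamma\}\big]_+ . \tag{6}$$

The inner infimum is the Lagrangian form of a Neyman–Pearson problem. That problem is to maximize true discoveries under $G$, using only $w$, while keeping the proportion of false ones at most $\gamma$ under $G'$.

**Theorem 3** *Assume B1 and B2, and let $\varepsilon>0$.*

*(i) If $ka^{4d+4}\to0$, every valid procedure satisfies*
$$\limsup P\{\mathrm{PDR}>\pi_d(\gamma)+\varepsilon\}\le\alpha .$$

*(ii) If $ka^{4d}\to\infty$ and B3 holds, then for each $\gamma'\in(0,\gamma)$ there are inputs to Algorithm C for which*
$$P\{\mathrm{PDR}\ge\pi_d(\gamma')-\varepsilon\}\to1 .$$

The function $\pi_d$ is nondecreasing. Hence, at all but countably many levels $\gamma$, the optimal PDR is exactly $\pi_d(\gamma)$ throughout the range

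$$k^{-1/(4d)}\ll a\ll k^{-1/(4d+4)},$$

where the left inequality is omitted for $d=0$. The inputs in (ii) use $G$, $V$ and $a$. By Theorem 1, misspecifying them affects only power.

In this range the data reveal the conditional moments up to order $2d$, but not those of order $2d+2$ or higher. Part (i) shows that laws in $\mathcal G_d$ cannot be told from $G$. Part (ii) uses duality to turn (6) into polynomials satisfying (4). The steps occur at even orders because a nonnegative polynomial has even degree.

The last result compares these limits with those of standard approaches.

**Proposition 1** *(i) Assume A1, let the rows of $\mathcal B$ be permuted uniformly at random, and suppose $a_{\max}^2\le(2-\delta)\ln p$. Then every valid procedure that selects for response $j$ from $(X,y_j)$ alone is powerless.*

*(ii) Suppose that, for every $\mathcal B$, a procedure selects each null entry with probability at most $c_0$. Then $E(\mathrm{PDR})\le c_0+a_{\max}/2$.*

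Part (i) and Theorem 2 quantify the efficiency of conditional over marginal selection. When the first term of (3) dominates, conditioning reduces the critical effect size by exactly the factor $\tau/\sigma$. Part (ii) applies with $c_0=1/2$ to knockoffs run on each response. It also applies to familywise error control, and to any method that rejects only valid $p$-values below $c_0$. When $k^{-1/4}\ll a_{\min}\le a_{\max}\ll1$ and A1–A3 hold, all these methods miss a fixed fraction of the effects, whereas CCS finds every one.

## 4 An example

Take $q=2$ and $\Sigma_0=\mathbf 1\mathbf 1^\top$, so that the error correlation tends to one. Let $t=(u+1,u-1)^\top$ with $u$ uniform on $[-1,1]$. There is one fibre, and $\kappa_1=\kappa_2=1$. On this fibre, an entry of $t$ vanishes exactly when $u=\pm1$.

The Gauss–Lobatto rule with $d+2$ nodes reproduces the moments of $u$ up to order $2d+1$. Its nodes are symmetric, its weights are positive, and each endpoint has weight

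$$\ell_d=\frac1{(d+1)(d+2)}$$

(Davis and Rabinowitz 1984). Taking this rule as $G'$ in (6) gives $\pi_d(\gamma)=0$ for $\gamma<\ell_d$.

Conversely, let $Q$ be the polynomial of degree $d$ that vanishes at the interior nodes and has $Q(\pm1)^2=1$. Every $G'\in\mathcal G_d$ satisfies $\nu_1+\nu_2\le E_{G'}Q^2=E_GQ^2=2\ell_d$. This gives $\pi_d(\gamma)=1$ for $\gamma\ge\ell_d$.

By Theorem 3, if $\ell_d<\gamma<\ell_{d-1}$, the optimal PDR jumps from zero to one at $a\asymp k^{-1/(4d)}$.

| Nominal level $\gamma$ | 0.20 | 0.10 | 0.06 | 0.04 | 0.01 |
|---|---|---|---|---|---|
| Critical $a$ | $k^{-1/4}$ | $k^{-1/8}$ | $k^{-1/12}$ | $k^{-1/16}$ | $k^{-1/36}$ |

Without requirement (2), this example is easy at all these signal strengths. The contrast $y_1-y_2$ identifies $S$, and selecting both entries in each of its rows makes no error. The thresholds in the table are entirely the cost of validity.

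## Appendix: Proofs

Throughout, $C$ denotes a constant that may change from line to line. We use the fact that, for $l\le N$, all singular values of an $N\times l$ standard normal matrix lie within $\sqrt l+z$ of $\sqrt N$ with probability at least $1-2e^{-z^2/2}$ (Davidson and Szarek 2001).

### A.1 Proof of Theorem 1

Condition on the selection sample. Put $\theta_i=Eu_i$, $t_i=A_i\theta_i$, $\Gamma=\mathrm{Cov}(v)$ and

$$\Psi=\frac1r\sum_iF_i(t_i),\qquad g=\Big(\frac1{r^2}\sum_{l,l'}\Gamma_{ll'}^D\Big)^{1/D}.$$

For a null entry, conditional independence and the symmetry of $x_i$ give $\theta_{ij}=0$. By (4), the sum of $\phi_{ij}$ over null entries is at most $r\Psi$.

*Variance of $\hat\Psi$.* Write $\bar v_i^h=t_i+e_i^h$. The polar form expands as

$$\tilde F_i(\bar v_i^1,\dots,\bar v_i^D)=\sum_{J\subset\{1,\dots,D\}}\frac{(D-|J|)!}{D!}\nabla^{|J|}F_i(t_i)[e_i^h:h\in J].$$

The blocks are independent. Hence $E\hat\Psi=\Psi$, and terms with different $J$ are uncorrelated. Let $g_{ii'}$ be the largest absolute entry of $\mathrm{Cov}(v_i,v_{i'})$. By (5), a set $J$ of size $j\ge1$ contributes to the variance at most

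$$\frac{K^2}{(2m)^jr^2}\sum_{i,i'}\big[\{1+F_i(t_i)\}\{1+F_{i'}(t_{i'})\}\big]^{1-j/D}g_{ii'}^j\le K^2(1+\Psi)^2\Big(\frac g{2m}\Big)^j.$$

The inequality is Hölder's, together with $1+\Psi\ge1$. Summing over $J$ gives

$$\mathrm{Var}(\hat\Psi)\le K^2(1+\Psi)^2\big[\{1+g/(2m)\}^D-1\big]. \tag{7}$$

*An upper bound for $g$.* Let $z^h=(v-v')/\sqrt2$ for a pair in block $h$. The statistic $W$ is the average, over all choices of one pair from each block, of

$$H=\Big(\frac1r\sum_l\prod_{h=1}^Dz_l^h\Big)^2.$$

Thus $W\ge0$ and $EW=g^D$. Since $r^{-1}\sum_l|z_l^h|^D\le(\sqrt2M)^D$, Hölder's inequality gives

$$0\le E(H\mid z^h,h\in J)=\frac1{r^2}\sum_{l,l'}\Gamma_{ll'}^{D-|J|}\prod_{h\in J}z_l^hz_{l'}^h\le(2M^2)^{|J|}g^{D-|J|}.$$

This conditional expectation has mean $g^D$, so its second moment is at most $(2M^2)^{|J|}g^{2D-|J|}$. In the Hoeffding decomposition of $W$, the component indexed by $J$ has variance at most $m^{-|J|}$ times that second moment. Therefore, for $g>0$,

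$$\mathrm{Var}(W)\le g^{2D}\big[\{1+2M^2/(mg)\}^D-1\big].$$

If $g\le48DM^2/(\alpha m)$, then $\hat g\ge g$ by definition. Otherwise Chebyshev's inequality gives $P(2W<g^D)\le4(e^{\alpha/24}-1)\le\alpha/3$. In both cases, $P(\hat g<g)\le\alpha/3$.

*Conclusion.* Combine this with (7) and Chebyshev's inequality. With probability at least $1-2\alpha/3$,

$$1+\hat\Psi\ge(1+\Psi)(1-\eta).$$

A third application of Chebyshev's inequality concerns the random inclusions. With probability at least $1-\alpha/3$, the number of null entries in $R$ is at most $r\Psi+\{(3/\alpha)\sum\phi_{ij}(1-\phi_{ij})\}^{1/2}$. On the intersection of the two events, that number is at most $U$ whenever $\eta<1$. The output then has $\mathrm{FDP}\le\gamma$. ∎

### A.2 Two lemmas

**Lemma 1** *Assume (1), and condition on $\mathcal B$ and the selection sample. Put $\Psi_0=r^{-1}\sum_iF_i(A_ib_i)$. Define $g_0$ as $g$ above, with $\Gamma$ replaced by the matrix whose $(i,i')$ block is*

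$$A_i\big[1\{i=i'\}\mathrm{Cov}(y)+b_{i'}b_i^\top\big]A_{i'}^\top. \tag{8}$$

*Suppose that $D,K,\Psi_0$ are bounded, $r\to\infty$, $r+q\le n$, $\sum\phi_{ij}=O(r)$ and $\hat s_j^2\ge\mathrm{Var}(y_j)/2$ for all $j$. If $g_0=o(n)$ and $M=o(n)$, then $\eta\to0$ and $U/r-\Psi_0\to0$ in probability.*

*Proof.* The probability that any value used is clipped is at most $Cn^2e^{-(\ln n)^2/4}$. We may therefore analyse the unclipped statistics. Their means are $A_ib_i$, and their covariances are (8) by the formula for fourth normal moments.

Neither (7) nor the relations $W\ge0$ and $EW=g^D$ used boundedness. Since $m\asymp n$, (7) gives $\hat\Psi-\Psi_0\to0$ in probability. Markov's inequality gives $\hat g/m=O_P(g_0/m+M^2/m^2)=o_P(1)$. The last term of $U$ is $O(\sqrt r)$. ∎

**Lemma 2** *Fix a set $S$ of $k$ covariates, with $k\to\infty$ and $k=o(n)$, and let all other rows be zero. For $i\in S$, let*
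$$b_i=b_i^0+n^{-1/2}\Sigma^{1/2}\zeta_i,$$
*where the $b_i^0$ are fixed and the $\zeta_i$ are independent with $\|\zeta_i\|\le\rho$. Consider two priors under which each $\zeta_i$ has the same moments up to a fixed order $L\ge1$. Suppose $k\rho^{2L+2}\to0$.*

*(a) The total variation distance between the two laws of $(X,Y)$ tends to zero.*

*(b) Let $\mathcal T$ be a fixed set of entries in the rows $S$, with a bounded number in each row. Under either prior, the output $R$ of any procedure satisfies*
$$\frac1k\sum_{(i,j)\in R\cap\mathcal T}\big[1\{\beta_{ij}=0\}-P(\beta_{ij}=0)\big]\to0\quad\text{in probability}.$$

*Both conclusions are uniform over $S$, the $b_i^0$ and the priors.*

*Proof.* Absorb the common means into the $b_i^0$, so that $E\zeta_i=0$ and $\|\zeta_i\|\le2\rho$. With probability tending to one, $Q=X(S)/(2\sqrt n)$ has norm at most one.

Let $Z$ have independent rows $z_i\sim N(2\zeta_i,I)$, and let $N$ be an independent standard normal matrix. Given such an $X$ and the $\zeta_i$, the matrix $QZ+(I-QQ^\top)^{1/2}N$ has the law of $(Y-X\mathcal B^0)\Sigma^{-1/2}$. The data can thus be generated from $Z$, and it suffices to treat the experiment that observes $Z$.

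Let $H,H'$ be the two laws of $\zeta_i$, let $h,h'$ be the resulting densities of $z_i$, and let $\varphi$ be the standard normal density. Jensen's inequality gives $h\ge e^{-8\rho^2}\varphi$. Hence

$$\int\frac{(h-h')^2}h\le e^{8\rho^2}\iint e^{4\zeta^\top\zeta'}\,d(H-H')(\zeta)\,d(H-H')(\zeta')=O(\rho^{2L+2}),$$

because the terms of degree at most $L$ in the exponential series vanish. The chi-square divergence between the product laws is at most $(1+C\rho^{2L+2})^k-1\to0$. This proves (a).

For (b), condition on $Z$, $X$ and the auxiliary randomness. Then $R$ is fixed and the rows $b_i$ are independent, so the displayed average has conditional variance $O(1/k)$. Any two laws $N(2\zeta,I)$ under consideration are within $O(\rho)$ in total variation. Thus $E|P(\beta_{ij}=0\mid z_i)-P(\beta_{ij}=0)|=O(\rho)$, and the conditional mean tends to zero in $L^1$. ∎

### A.3 Proof of Theorem 2

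**Part (i).** All bounds in this part hold simultaneously with probability tending to one.

*Irrelevant covariates.* Run the selection step on the covariates in $S$ only, without stopping. The resulting $k+1$ sets $T$ depend only on $X(S)$ and $E$. For these sets and $i\notin S$, the statistic $\Lambda(i,J\mid T)$ is chi-square with $|J|\le s$ degrees of freedom. There are at most $p(k+1)q^s$ such statistics. Their maximum is therefore at most $2\ln p+C\ln n$, which is below $2\ln p+\lambda$.

*Relevant covariates.* For $i\in S$, let $J_i$ be the support of $b_i$, and put

$$c_i=(b_i^\top\Omega b_i)^{1/2},\qquad \omega_i=\Omega b_i/c_i,\qquad e_i=E\omega_i .$$

The vector $\Sigma\omega_i$ vanishes outside $J_i$. Hence $x_i$ and $e_i$ are independent standard normal vectors, and they are independent of $X(S\setminus i)$ and $E(J_i^c)$. Let $H_i$ project onto the span of the columns of these last two matrices. Uniformly in $i\in S$,

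$$\|H_ix_i\|^2+\|H_ie_i\|^2\le C(k+q+\ln n)=o(\sqrt n),\qquad |x_i^\top e_i|\le C\sqrt{n\ln n}.$$

All singular values of $[X(S),E\Omega^{1/2}]$ are $\{1+o(1)\}\sqrt{n_1}$.

Let $T$ be any proper subset of $S$, and choose $i\in S\setminus T$ with the largest $c_i$. Let $P$ project onto the orthogonal complement of the columns of $X(T)$ and $Y(J_i^c)$. These columns lie in the range of $H_i$. We have

$$PY\omega_i=P(c_ix_i+e_i+\zeta),\qquad \zeta=\sum_{l\in S\setminus(T\cup i)}(b_l^\top\omega_i)x_l .$$

By the Cauchy–Schwarz inequality, each coefficient of $\zeta$ is at most $c_i$ in absolute value. So $\|\zeta\|\le2c_i\sqrt{nk}$. Also $P\zeta$ lies in the range of $H_i$. It follows that

$$x_i^\top Px_i=\{1+o(1)\}n_1,\qquad |x_i^\top P\zeta|\le\|H_ix_i\|\,\|\zeta\|=o(nc_i),$$

$$|x_i^\top Pe_i|\le|x_i^\top e_i|+\|H_ix_i\|\,\|H_ie_i\|=o(nc_i).$$

The last step uses $nc_i\ge\sqrt{n\ln p}$. Moreover $\|PY\omega_i\|^2\le\{1+o(1)\}n_1(1+kc_i^2)$. Therefore, by A1 and A3,

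$$\Lambda(i,J_i\mid T)\ge\frac{(x_i^\top PY\omega_i)^2}{\|PY\omega_i\|^2}\ge\{1-o(1)\}\frac{n_1c_i^2}{1+kc_i^2}\ge\{2+\delta-o(1)\}\ln p .$$

Since $\lambda=o(\ln p)$, Algorithm S follows the restricted path and stops at $T=S$.

*Entries.* Given $X$, the error of the least squares fit on $X(S)$ satisfies $\hat b_i-b_i\sim N(0,h_i\Sigma)$, with $n_1h_i\to1$ uniformly. It is independent of $\hat\Omega$, and $\Omega/2\preceq\hat\Omega\preceq2\Omega$. A union bound over rows and supports gives

$$n_1|\Delta^\top\hat\Omega(\hat b_i-b_i)|\le C(n_1\Delta^\top\hat\Omega\Delta\,\ln n)^{1/2}\quad\text{whenever }\|\Delta\|_0\le2s .$$

Take $\Delta=\tilde b_i-b_i$ and $z=(n_1\Delta^\top\hat\Omega\Delta)^{1/2}$. Comparing the criterion at $\tilde b_i$ and at $b_i$ yields

$$z^2+\lambda\|\tilde b_i\|_0\le Cz\sqrt{\ln n}+\lambda\|b_i\|_0 .$$

Since $\ln n=o(\lambda)$, we obtain $\|\tilde b_i\|_0\le\|b_i\|_0$ and $z^2=O(\lambda)=o(\ln p)$. By A2 and A3, $\tilde\beta_{ij}/\beta_{ij}\to1$ uniformly over $\mathcal S$. Thus the support of the estimate is exactly $\mathcal S$.

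*Certification.* We apply Lemma 1 with $r=k$ and $\Psi_0\to0$. By A2, $\sum_i\beta_{ij}^2/\sigma_j^2\le C$ for each $j$. The entry of (8) indexed by $(i,j),(i',j')\in\mathcal S$ is therefore bounded in absolute value by

$$\frac{Cn}{a_{\min}^2}\Big(1\{i=i'\}+\frac{|\beta_{i'j}|}{\sigma_j}\Big).$$

Summing squares gives $g_0\le Cn/(a_{\min}^2\sqrt k)$, which is $o(n)$ by A4. Also $\hat s_j^2/\mathrm{Var}(y_j)\to1$ uniformly, and $M\le C\sqrt n\ln^2n/a_{\min}=o(n)$. Hence $U=o_P(k)$, and CCS outputs $\mathcal S$.

**Part (ii).** Choose $\epsilon_0\in(0,1)$ with $(1-\epsilon_0)(1-\gamma)/s>\gamma$. Independently for each $i\in S$, draw $j$ uniformly from the support of $b_i$ and replace $b_i$ by

$$b_i+\chi_i\beta_{ij}\Sigma_{\cdot j}/\sigma_j^2 .$$

Here $\chi_i=-1$ with probability $1-\epsilon_0$, and $\chi_i=(1-\epsilon_0)/\epsilon_0$ otherwise. The perturbation has mean zero. Each entry of the original support $\mathcal S$ becomes null with probability at least $(1-\epsilon_0)/s$. Lemma 2 applies to this prior and the point mass at $\mathcal B$, with $L=1$ and $\rho=a_{\max}/\epsilon_0$.

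Keeping $\mathcal S$ as the original support, consider the event

$$\mathcal E=\{|R\cap\mathcal S|\ge\varepsilon k,\ \ |R\cap\mathcal S|\ge(1-\gamma)|R|\}.$$

Under the perturbed prior, Lemma 2(b) shows that on $\mathcal E$ the FDP is at least $(1-\epsilon_0)(1-\gamma)/s-o_P(1)$. Validity bounds the probability of $\mathcal E$ by $\alpha+o(1)$. By Lemma 2(a), the same bound holds under $\mathcal B$. Under $\mathcal B$, the event $\mathrm{PDR}>\varepsilon$ implies $\mathcal E$ or $\mathrm{FDP}>\gamma$. Its probability is thus at most $2\alpha+o(1)$.

**Part (iii).** If $\mathrm{FDP}\le\gamma$, then $|R|\le N_0=sk/(1-\gamma)$. Let $\hat I$ be the set of covariates appearing in $R$ when $|R|\le N_0$, and let it be empty otherwise.

Fix one nonzero row $b$ and condition on the positions of the other nonzero rows. The position of $b$ is uniform over $p-k+1$ values. Let $L_i$ be the likelihood ratio of the model with $b$ at position $i$ to the model with $b$ deleted. Under the former model, and given $X$, $\ln L_i$ is normal with variance $\|x_i\|^2b^\top\Omega b$ and mean half of that. Hence $P_i(L_i>p^{1-\delta/4})\to0$.

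By a change of measure, the position of $b$ belongs to $\hat I$ with probability at most

$$o(1)+\frac{p^{1-\delta/4}N_0}{p-k+1}=o(1).$$

Summing over the rows gives $E|\hat I\cap S|=o(k)$. Therefore $P(\mathrm{PDR}>\varepsilon)\le\alpha+o(1)$. ∎

### A.4 Proof of Theorem 3

**Part (i).** Fix $G'\in\mathcal G_d$ and $\mu\ge0$. Condition on $S$ and the $w_i=\Pi t_i$, whose joint law is the same under $G$ and $G'$. Since $\Sigma\succeq\Sigma_0$, we have $\|\Sigma^{-1/2}v\|\le C\|v\|$ for $v\in V$. Lemma 2 therefore applies with

$$\zeta_i=a\Sigma^{-1/2}(t_i-w_i),\qquad \rho=O(a),\qquad L=2d+1.$$

Let $R_S$ be the part of $R$ in the rows $S$, and put

$$\Theta=\frac1k\sum_{(i,j)\in R_S}\{\nu_j(w_i)-\gamma\}.$$

Entries outside the rows $S$ are null. So $\mathrm{FDP}\le\gamma$ implies $\sum_{R_S}(1\{\beta_{ij}=0\}-\gamma)\le0$. By validity and Lemma 2(b), $P(\Theta>\epsilon_0)\le\alpha+o(1)$ under $G'$, for every $\epsilon_0>0$. By Lemma 2(a), the same holds under $G$. Applying Lemma 2(b) under $G$ gives

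$$\frac{|R\cap\mathcal S|}k=\frac1k\sum_{R_S}\kappa_j(w_i)+o_P(1)\le\frac1k\sum_{i\in S}\sum_j\big[\kappa_j(w_i)-\mu\{\nu_j(w_i)-\gamma\}\big]_++\mu\Theta+o_P(1).$$

The first term on the right converges to the expectation in (6), and $|\mathcal S|/k\to E_G\|t\|_0$. Choose $G'$ and $\mu$ nearly optimal, and then $\epsilon_0$ small.

**Part (ii).** We may assume $\pi_d(\gamma')>0$. Write $f_\phi(t)=\sum_j\phi_j1\{t_j=0\}$. This function is upper semicontinuous and takes finitely many values in $[0,q]$.

Let $\mathcal C$ be the set of pairs $(\phi,F)$ with $\phi\in[0,1]^q$ and $F\ge f_\phi$ on $\mathbb R^q$. For $d\ge1$, $F$ ranges over polynomials of degree at most $2d$. For $d=0$, it ranges over polynomials of degree at most two in $\Pi t$. The set $\mathcal C$ is convex and finite-dimensional.

*Step 1: duality on one fibre.* Fix $w$ satisfying B3. Let $\mathcal H_w$ be the set of finitely supported laws on $w+V$ that share the moments of $G_w$ up to order $2d+1$. It is convex, and it is nonempty by Carathéodory's theorem. We claim that, for each $\phi$,

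$$\inf_{F:(\phi,F)\in\mathcal C}\int F\,dG_w\le\sup_{H\in\mathcal H_w}\int f_\phi\,dH. \tag{9}$$

Fix $\epsilon_0>0$. We first find a polynomial $F_0\ge f_\phi$ on the fibre, of degree at most $2d$, whose integral exceeds the right side by at most $\epsilon_0$.

Suppose $G_w$ has support points $t^1,\dots,t^h$ with $h\le d$. Let $Q$ have degree at most $h-1$ and interpolate $\sqrt{f_\phi}$ at these points. For large $C$, the polynomial

$$F_0(t)=Q(t)^2+\epsilon_0+C\prod_{l\le h}\|t-t^l\|^2$$

dominates $f_\phi$. It has the required integral because $G_w\in\mathcal H_w$.

In the other case of B3, let $\mathbf m(t)$ be the vector of monomials of degrees $1,\dots,2d+1$ in coordinates on the fibre. Let $\mathcal M$ be the convex hull of its range. The point $\mathbf m_0=\int\mathbf m\,dG_w$ is interior to $\mathcal M$. Otherwise a supporting hyperplane would give a nonzero nonnegative polynomial vanishing on the support of $G_w$. Its degree would be even, hence at most $2d$, contrary to B3.

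On $\mathcal M$, consider the supremum of $\int f_\phi\,dH$ over finitely supported $H$ with a given moment vector. This function is bounded and concave, so it has a supporting affine function $\mathcal L$ at $\mathbf m_0$. Put $F_0=\mathcal L\circ\mathbf m$. Then $F_0\ge f_\phi\ge0$, so its degree is at most $2d$. Its integral equals the right side of (9).

It remains to extend $F_0$ to $\mathbb R^q$. For $d\ge1$, put $v=t-\Pi t$ and

$$F(t)=F_0(w+v)+\epsilon_0(1+\|v\|^2)+C\|\Pi t-w\|^2 .$$

Suppose $F\ge f_\phi$ failed along a sequence $C\to\infty$. The offending points would be bounded and would have a limit point $t^*$ in the fibre. Upper semicontinuity would give $F_0(t^*)+\epsilon_0\le f_\phi(t^*)$, a contradiction.

For $d=0$, $F_0$ is a constant, and we take $F=F_0+C\|\Pi t-w\|^2$. The sets $\Pi\{t:t_j=0\text{ for }j\in J\}$ are finitely many closed subspaces. Hence any set of entries that can vanish together on a fibre near $w+V$ can also do so on $w+V$. Thus $F\ge f_\phi$ for large $C$. Letting $\epsilon_0\to0$ proves (9).

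*Step 2: a nearly optimal rule.* A *rule* is a Borel map $w\mapsto(\phi(w),F_w)\in\mathcal C$ with finitely many values. Under $G$, define its true discoveries and its excess by

$$\mathrm{TD}=E\sum_j\phi_j(w)\kappa_j(w),\qquad \mathrm{EX}(\gamma')=E\{F_w(t)-\gamma'\|\phi(w)\|_1\}.$$

Put $\pi^*=\pi_d(\gamma')E_G\|t\|_0$. We show that, for every $\mu\ge0$,

$$\sup_{\text{rules}}\{\mathrm{TD}-\mu\,\mathrm{EX}(\gamma')\}\ge\pi^*. \tag{10}$$

Define

$$\psi(w)=\sup_{(\phi,F)\in\mathcal C}\Big\{\sum_j\phi_j\{\kappa_j(w)+\mu\gamma'\}-\mu\int F\,dG_w\Big\}.$$

Maximize over the first $N$ points of a countable dense subset of $\mathcal C$ that starts with $(0,0)$, and let $N\to\infty$. Monotone convergence shows that $\psi$ is measurable and that the left side of (10) equals $E\psi(w)$. By (9) and the minimax theorem for bilinear functions,

$$\psi(w)\ge\inf_{H\in\mathcal H_w}\sum_j\big[\kappa_j(w)-\mu\{H(t_j=0)-\gamma'\}\big]_+ .$$

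For almost every $w$, choose $H_w\in\mathcal H_w$ for which this sum is at most $\psi(w)+\epsilon_0$. The conditions on $w$, the atoms and the weights define a Borel set. A Borel set admits a universally measurable selection on its projection (Kechris 1995, Theorem 18.1), so the choice can be made measurably.

Replace $H_w$ by $G_w$ wherever its atoms leave a large ball. For a sufficiently large ball, this changes the expected sum by at most $\epsilon_0$. The resulting law belongs to $\mathcal G_d$. Hence $\pi^*\le E\psi(w)+2\epsilon_0$, which proves (10).

Next, for every $\epsilon_0>0$, some rule has $\mathrm{TD}>\pi^*-\epsilon_0$ and $\mathrm{EX}(\gamma')<\epsilon_0$. Suppose not. The attainable pairs $(\mathrm{TD},\mathrm{EX})$ form a convex set, so there are $\mu_0,\mu_1\ge0$, not both zero, with

$$\mu_0(\mathrm{TD}-\pi^*+\epsilon_0)\le\mu_1\{\mathrm{EX}(\gamma')-\epsilon_0\}$$

for all rules. The zero rule forces $\mu_0>0$. This contradicts (10) with $\mu=\mu_1/\mu_0$.

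Since $\mathrm{EX}(\gamma)\le\mathrm{EX}(\gamma')-(\gamma-\gamma')\mathrm{TD}$, a small $\epsilon_0$ gives a rule with

$$\mathrm{TD}>\max\{0,\ \pi^*-\varepsilon E_G\|t\|_0\},\qquad \mathrm{EX}(\gamma)<0. \tag{11}$$

Two small modifications preserve (11). First, approximate the sets on which the rule takes its nonzero values by disjoint compact subsets of $V^\perp\setminus\{0\}$. This is possible because $G(V)=0$. Enlarge them to small disjoint neighbourhoods whose boundaries have probability zero, and set the rule to zero elsewhere. The rule is now continuous almost everywhere and vanishes near $w=0$. Second, put $D=\max(2d,2)$ and add a small multiple of $\|t\|^D$ to the polynomial of each nonzero value. Then (5) holds with a fixed $K$.

*Step 3: implementation.* On the selection sample, compute

$$\hat w_i=\frac{\sqrt n}{an_1}\,\Pi Y^\top x_i .$$

Given $\mathcal B$, we have $\|\mathrm{Cov}(\Pi y)\|\le\|\Sigma_1\|+Cka^2/n=o(a^2/\ln p)$. Put $w_i=0$ for $i\notin S$. Bernstein's inequality for products of normal variables gives $\max_{i\le p}\|\hat w_i-w_i\|\to0$ in probability.

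Let $I$ consist of the covariates at whose $\hat w_i$ the rule is nonzero, and let $(\phi_i,F_i)$ be its value there. Take $A_i$ to be $\sqrt n/a$ times the identity if $d\ge1$, and $A_i=(\sqrt n/a)\Pi$ if $d=0$. These inputs satisfy (4) and (5) whatever the data are.

With probability tending to one, $I\subset S$ and $r\asymp k$. The blocks of (8) with $i\ne i'$ are bounded. For $d\ge1$, the diagonal blocks are $O(n/a^2)$, so

$$g_0\le C\{1+na^{-2}k^{-1/(2d)}\}=o(n).$$

For $d=0$, the diagonal blocks are $o(n)$ by the bound on $\mathrm{Cov}(\Pi y)$, and again $g_0=o(n)$. In both cases $M=O(\sqrt n\ln^2n/a)=o(n)$.

Lemma 1 and the law of large numbers now give

$$\frac{U-\gamma|R|}k\le\mathrm{EX}(\gamma)+o_P(1),\qquad \frac{|R\cap\mathcal S|}k=\mathrm{TD}+o_P(1).$$

By (11), with probability tending to one $R$ is output and has the stated PDR. ∎

### A.5 Proof of Proposition 1

For (i), repeat the proof of Theorem 2(iii) for each nonzero entry $(i,j)$. Use the experiment $(X,y_j)$ and the covariates selected for response $j$. The quantity $b^\top\Omega b$ is replaced by $\beta_{ij}^2/\sigma_j^2$.

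For (ii), fix $(i,j)\in\mathcal S$ and replace $b_i$ by $b_i-\beta_{ij}\Sigma_{\cdot j}/\sigma_j^2$. This makes the entry null. The Kullback–Leibler divergence between the two models is $n\beta_{ij}^2/(2\sigma_j^2)$. By Pinsker's inequality, the entry is selected in the original model with probability at most $c_0+a_{\max}/2$. Averaging over $\mathcal S$ completes the proof. ∎
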